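# Sharp Converse Bounds for Compression of Partially-Exchangeable States

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far the pretty strong converse for compression of partially-exchangeable states, known for errors below $1/(3\sqrt2)$, can be improved. For every finite-dimensional partially-exchangeable source, we prove that a blind or visible code saving $k$ qubits relative to $nS(A)$ has squared fidelity at most $e^{-k^2/(2nv)}$, with an explicit constant $v$. Hence the strong converse holds for these states, and their regularized Rényi entanglement of purification is continuous at $\alpha=1$.

A critical error survives at second order, and it equals $1/\sqrt2$. When the marginal is maximally mixed, only $O(1)$ qubits can be saved below this error. We construct such a source in dimension $4\times4$ for which an encoder holding the purification saves $\Theta(\sqrt n)$ qubits at every fixed error in $(1/\sqrt2,1)$, while a blind encoder still saves $O(1)$.

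Moreover, for sources with a maximally mixed reference of the same dimension $D$ as $A$, we bound the strong converse exponent by a function of the swap expectation. Visible codes for Werner states attain this bound up to a shift of the rate by $3/2+(2\log D)/D$ qubits.

## I. Introduction

Schumacher [1] showed that a pure quantum source can be compressed to its von Neumann entropy, and Winter [2] proved the corresponding strong converse. For mixed states, the optimal rate depends on what the encoder knows. The blind rate is given by the Koashi–Imoto decomposition [3, 4]. The visible rate is the regularized entanglement of purification [5, 6], and the regularization is necessary [7, 8].

Baghali Khanian [9] studied strong converses for these tasks. She introduced partially-exchangeable states, extending the states with symmetric or antisymmetric support treated by Christandl and Winter [10]. For this class she proved that $nS(A)-O(\sqrt n)$ qubits are needed at any error below $1/(3\sqrt2)$, which is a pretty strong converse in the sense of Morgan and Winter [11]. She also reduced the visible strong converse to the continuity of the regularized Rényi entanglement of purification $E^\infty_{\alpha,p}$ at $\alpha=1$, and left this continuity open.

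Since then, Kuroiwa [12] has proved the exponential strong converse for blind compression. Faraji [13] has computed $E^\infty_{2,p}$ for symmetric Werner states. For channels, Kondra et al. [14] proved the exponential strong converse in the antidegradable and degradable cases, and general channels were treated in [15, 16]. To our knowledge, the bound of [9] has remained the best one for visible compression of partially-exchangeable states.

In this paper, we improve that bound and construct codes which limit any further improvement. The results are as follows.

1. For partially-exchangeable sources, $nS(A)-O(\sqrt n)$ qubits are needed at every fixed error below one, and $E^\infty_{\alpha,p}\to S(A)$ as $\alpha\to1^+$ (Theorem 5).
2. A dimension-free converse holds for these sources up to error $1/\sqrt2$ (Theorem 6). If the marginal is maximally mixed, it replaces $O(\sqrt n)$ by $O(1)$.
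3. Both bounds are sharp. For an explicit source with maximally mixed marginal, the visible saving jumps from $O(1)$ to $\Theta(\sqrt n)$ at error $1/\sqrt2$. Its coefficient matches Theorem 5 as the error tends to one and the dimension grows (Theorem 7). In dimension $4\times4$, blind codes show no such jump (Proposition 9).
4. For $|A|=|R|$ and a maximally mixed reference, the swap expectation controls the strong converse exponent. Werner states are extremal up to a bounded shift of the rate (Theorem 10).

The closest method is that of [14], which also exploits the $2^n$ ways of exchanging paired systems. Exponential decay alone could probably be obtained by adapting it. However, its polynomial approximation has unspecified constants and costs a term of order $\sqrt n\log n$ at fixed error. We instead interpolate an operator form of weak monotonicity, due to Lin, Kim and Hsieh [17], along a Blaschke factor. This yields constants that codes can match. Our example is modelled on the 50% erasure channel (cf. [11]), and the truncation to low Hamming weight is the one used in van Dam's oracle interrogation [18].

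Section II defines the task. Section III proves a general fidelity bound, which Section IV applies to partially-exchangeable states. Section V presents the example, Section VI treats Werner states, and Section VII discusses what remains open.

**Notation and definitions.** All systems are finite dimensional, $\log$ is binary, and $\|\cdot\|$ is the operator norm. Powers of a positive operator are taken on its support. The fidelity is $F(\rho,\xi)=\|\sqrt\rho\sqrt\xi\|_1$. We write $\Phi$ for the standard normal distribution function and $\mathrm{KL}(\kappa\|t)$ for the binary relative entropy in bits. The swap operator of two systems of equal dimension is $U$.

As in [9], $E_{\alpha,p}(A:R)_\rho$ is the infimum of the Rényi entropy $S_\alpha(AV)$ over all purifications of $\rho^{AR}$ on $AVRW$. Its regularization is $E^\infty_{\alpha,p}$.

## II. Compression model

Let $|\psi\rangle^{ACR}$ purify the source $\rho^{AR}$. A visible code consists of an encoding channel $A^nC^n\to M$ and a decoding channel $M\to\hat A^n$. In a blind code, the encoder acts on $A^n$ only. An encoder holding $C$ can simulate any other side information, so our converses for visible codes cover all of these cases.

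If the output is $\xi^{\hat A^nR^n}$, the code has fidelity $\overline F=F(\rho^{\otimes n},\xi)$ and error $(1-\overline F^2)^{1/2}$. The least $|M|$ allowing error at most $\epsilon$ is denoted by $\mathcal M_v(n,\epsilon)$ or $\mathcal M_b(n,\epsilon)$.

The *purification rank* of a positive operator on $\hat A^nR^n$ is the least Schmidt rank, across $\hat A^nV:R^nW$, of a purification on $\hat A^nVR^nW$. It is subadditive, because $\sum_j|\xi_j\rangle|j\rangle^V|j\rangle^W$ purifies $\sum_j\xi_j$.

**Lemma 1.** *A state $\xi$ is the output of a visible code with $|M|\le m$ if and only if $\xi^{R^n}=(\rho^R)^{\otimes n}$ and $\xi$ has purification rank at most $m$.*

*Proof.* Necessity follows by dilating the encoder and the decoder to isometries. Conversely, take a purification of Schmidt rank at most $m$, and let $M$ be the support of its marginal on $\hat A^nV$. This vector lies in $MR^nW$ and purifies $(\rho^R)^{\otimes n}$. After enlarging $W$ if necessary, the encoder can therefore produce it by an isometry on $A^nC^n$. The decoder embeds $M$ in $\hat A^nV$ and discards $V$. ∎

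**Definition 2** ([9])**.** The source is *partially exchangeable* if there is an isometry $R\hookrightarrow A'R'$ after which its purification is invariant under exchanging $A$ and $A'$. Equivalently, $\rho^{AA'}$ is supported on the eigenspace $U=c$ for one sign $c=\pm1$.

## III. A fidelity bound from the swap operator

Fix channels $R\to X$ and $A\to Y$, where $Y$ is a copy of $X$, and let $\omega^{XY}$ be the image of the source. Fix an operator $\sigma\ge\omega^X$ with spectrum in $[\mu,\lambda]\subset(0,1)$. Then $\Gamma=\sigma\otimes\sigma$ commutes with $U$. For $\theta\in(0,1]$ and $\tau\in[-1,1]$, define

$$
T=(1+\tau U)(1+\tau\Gamma^\theta U)^{-1}\ge0,
$$

$$
\gamma=u+\frac{(1+u)(1-|\tau|\mu^\theta)(1+u\lambda^2)}{1-u^2\lambda^2},\qquad u=|\tau|\lambda^\theta. \tag{1}
$$

**Proposition 3.** *Every state $\Delta^{X^nG}$ with marginal $(\omega^X)^{\otimes n}$ satisfies*

$$
\big\|\Delta^{\theta/2}\,T^{\otimes n}\,\Delta^{\theta/2}\big\|\le\gamma^{n\theta},
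$$

*where $T^{\otimes n}$ acts on $X^nY^n$.*

*Proof.* Consider the operators $a=\sum_jf_j\otimes g_j$ on $XY$ for which all $f_j,g_j$ are functions of $\sigma$. Let $\|a\|_\pi$ be the infimum of $\sum_j\|f_j\|\|g_j\|$ over such representations. This norm is submultiplicative. We first show that for any two such operators $a,b$,

$$
\big\|\Delta^{1/2}(a+b\,\Gamma^{-1/2}U)^{\otimes n}\Delta^{1/2}\big\|\le(\|a\|_\pi+\|b\|_\pi)^n. \tag{2}
$$

Expand the tensor power and the representations of $a$ and $b$. It then suffices to bound by one the norm of each operator

$$
\Delta^{1/2}\Big[\bigotimes_{l\in I}(f_l\otimes g_l)\Gamma^{-1/2}U\ \otimes\ \bigotimes_{l\notin I}(f_l\otimes g_l)\Big]\Delta^{1/2},
$$

where $I\subseteq\{1,\dots,n\}$ and the functions $f_l,g_l$ of $\sigma$ are contractions.

Move the factors on $Y_I$ through the swap $U_I$, so that they act on $X_I$. The operator becomes $(K^\dagger U_IL)\otimes g_{I^c}$, where $g_{I^c}$ acts on $Y_{I^c}$ and

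$$
K=f_I^\dagger\sigma_I^{-1/2}\Delta^{1/2},\qquad L=f_{I^c}\,g_I\,\sigma_I^{-1/2}\Delta^{1/2}
$$

act on $X^nG$. Since $\Delta^{X_I}\le\sigma_I$, the marginals of $KK^\dagger$ and $LL^\dagger$ on $X_I$ are at most the identity. Lemma 11 of the Appendix gives $\|K^\dagger U_IL\|\le1$, which proves (2).

Now put $y=\tau\Gamma^{\theta/2}$ and $\zeta=\Gamma^{z/2}$, and define

$$
T(z)=\zeta^{-1}(\zeta+yU)(1+y\zeta U)^{-1},\qquad 0\le\operatorname{Re}z\le1.
$$

All factors commute, and $\|y\zeta\|\le u<1$. Thus $T(z)$ is bounded and analytic on the strip, and $T(\theta)=T$.

For $\operatorname{Re}z=0$, the operator $T(z)$ is unitary. Indeed, $|\zeta\pm y|=|1\pm y\zeta|$ holds for real $y$ and $|\zeta|=1$.

For $\operatorname{Re}z=1$, multiply the numerator and denominator by $1-y\zeta U$. This gives $T(z)=a+b\,\Gamma^{-1/2}U$ with

$$
a=\frac{1-y^2}{1-y^2\zeta^2},\qquad b=y\,(1-\zeta^2a)\,\Gamma^{(1-z)/2}.
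$$

Here $\Gamma^{(1-z)/2}$ is a product unitary, $\|y\|_\pi\le u$ and $\|\zeta^2\|_\pi\le\lambda^2$. With $s=|\tau|\sigma^\theta$, we have $1-y^2=(1-s)\otimes1+s\otimes(1-s)$. The geometric series then gives

$$
\|a\|_\pi\le\frac{(1+u)(1-|\tau|\mu^\theta)}{1-u^2\lambda^2},\qquad \|b\|_\pi\le u\,(1+\lambda^2\|a\|_\pi).
$$

Hence $\|a\|_\pi+\|b\|_\pi\le\gamma$.

Consequently, $\Delta^{z/2}T(z)^{\otimes n}\Delta^{z/2}$ has norm at most $1$ on the left boundary. By (2), it has norm at most $\gamma^n$ on the right boundary. The three-lines theorem at $z=\theta$ completes the proof. ∎

**Theorem 4.** *Assume $\operatorname{supp}\omega\subseteq\operatorname{supp}T$, and let $Z=\operatorname{Tr}\omega T^{-1}$. Then every visible code satisfies*

$$
\overline F^2\le|M|^\theta(\gamma^\theta Z)^n.
$$

*Moreover,*

$$
E^\infty_{1+\theta,p}(A:R)_\rho\ge-\frac1\theta\log(\gamma^\theta Z).
$$

*Proof.* Take the purified output of Lemma 1 and apply isometric extensions of the two fixed channels to every copy. We obtain a pure state $|\xi\rangle$ on $X^nG:Y^nG'$. Its marginal $\Delta$ on $X^nG$ has rank at most $|M|$ and extends $(\omega^X)^{\otimes n}$.

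Write $|\xi\rangle=\Delta^{\theta/2}\Delta^{-\theta/2}|\xi\rangle$. Since $\|\Delta^{-\theta/2}\xi\|^2=\operatorname{Tr}\Delta^{1-\theta}\le|M|^\theta$, every operator $O$ on $X^nY^n$ satisfies

$$
|\langle\xi|O|\xi\rangle|\le|M|^\theta\,\big\|\Delta^{\theta/2}O\Delta^{\theta/2}\big\|. \tag{3}
$$

By monotonicity of the fidelity and Hölder's inequality,

$$
\overline F^2\le\Big\|\big(\sqrt\omega\,T^{-1/2}\big)^{\otimes n}\,(T^{1/2})^{\otimes n}\sqrt{\xi^{X^nY^n}}\Big\|_1^2\le Z^n\,\langle\xi|T^{\otimes n}|\xi\rangle.
$$

The first claim follows from (3) and Proposition 3.

For the second claim, apply the same isometries to any purification of $\rho^{\otimes n}$. They do not change its Schmidt coefficients. Call the result $|\Psi\rangle$, and let $\Delta$ be its marginal on $X^nG$. Then

$$
\operatorname{Tr}\Delta^{1+\theta}=\|\Delta^{\theta/2}\Psi\|^2\le\big\|\Delta^{\theta/2}(T^{1/2})^{\otimes n}\big\|^2\,\big\|(T^{-1/2})^{\otimes n}\Psi\big\|^2\le\gamma^{n\theta}Z^n.
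$$

Taking logarithms and regularizing proves the claim. ∎

## IV. Compression of partially-exchangeable states

In this section, $X$ and $Y$ are copies of the support of $\rho^A$. The two channels keep $A'$ and $A$, respectively, and send the orthogonal complement of the support to a fixed state inside it. Thus $\omega=\rho^{A'A}$ is supported on $U=c$, and both of its marginals equal $\rho^A$.

### A. Strong converse

**Theorem 5.** *Let $\rho^{AR}$ be partially exchangeable, with $\rho^A$ of rank at least two. Let $\mu$ and $\lambda$ be the smallest and largest nonzero eigenvalues of $\rho^A$, and set*

$$
v=\log^2\frac1\mu+\frac4{\ln2}\,\frac{1+\lambda^2}{1-\lambda^2}\,\log\frac1\mu.
$$

*Every blind or visible code with $\log|M|=nS(A)-k$ and $k\ge0$ satisfies $\overline F^2\le e^{-k^2/(2nv)}$. In particular, for all $n$ and all $\epsilon<1$,*

$$
\log\mathcal M_v(n,\epsilon)\ge nS(A)-\sqrt{2nv\ln\frac1{1-\epsilon^2}}. \tag{4}
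$$

*Furthermore, for $1<\alpha\le2$,*

$$
S(A)-\frac{\ln2}2(\alpha-1)v\le E^\infty_{\alpha,p}(A:R)_\rho\le S(A). \tag{5}
$$

*Proof.* Apply Theorem 4 with $\sigma=\rho^A$ and $\tau=c$, and write $\ell=\ln(1/\mu)$. On the eigenspace $U=c$ we have $T^{-1}=(1+\Gamma^\theta)/2$.

Hence $Z=\mathbb E\,e^{-\theta\Xi}$ for the following random variable $\Xi$. With probability $1/2$ it is zero, and otherwise it is the outcome of measuring $-\ln\Gamma$ on $\omega$. It takes values in $[0,2\ell]$ and has mean $S(A)\ln2$. Hoeffding's lemma gives

$$
\ln Z\le-\theta S(A)\ln2+\theta^2\ell^2/2.
$$

In (1) we have $u\le1$ and $1-\mu^\theta\le\theta\ell$, so $\gamma\le1+2\theta\ell\,(1+\lambda^2)/(1-\lambda^2)$. Together, these estimates give

$$
\ln(\gamma^\theta Z)\le-\theta S(A)\ln2+\tfrac12(\theta\ln2)^2v.
$$

This proves the lower bound in (5). The upper bound follows by taking the system $V$ trivial.

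It also gives $\ln\overline F^2\le-k\theta\ln2+\frac n2(\theta\ln2)^2v$. For $k>0$, choose $\theta=k/(nv\ln2)$. This is at most one, because $k\le nS(A)\le n\log(1/\mu)$. The fidelity bound and (4) follow. ∎

If $\rho^A$ is maximally mixed in dimension $D\ge2$, then $(1+\lambda^2)/(1-\lambda^2)\le5/3$, and therefore

$$
\sqrt v\le\log D+5. \tag{6}
$$

### B. A dimension-free converse up to error $1/\sqrt2$

**Theorem 6.** *Let $\rho^{AR}$ be partially exchangeable. For $\eta>0$, let $\delta$ be the sum of the eigenvalues of $(\rho^A)^{\otimes n}$ that exceed $\eta$. Every blind or visible code satisfies*

$$
\overline F\le\sqrt{\frac{1+\eta|M|}2}+\sqrt{2\delta}.
$$

*In particular, if $\rho^A$ is maximally mixed in dimension $D$ and $\epsilon<1/\sqrt2$, then*

$$
\log\mathcal M_v(n,\epsilon)\ge n\log D-\log\frac1{1-2\epsilon^2}. \tag{7}
$$

*Proof.* Let $\Pi$ be the spectral projector of $(\rho^A)^{\otimes n}$ for eigenvalues at most $\eta$. Consider the projective test

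$$
P=(\Pi\otimes\Pi)\,\frac{1+(cU)^{\otimes n}}2.
$$

By the union bound, $\omega^{\otimes n}$ passes it with probability at least $1-2\delta$.

Let $|\xi\rangle$ and $\Delta$ be as in the proof of Theorem 4. Lemma 11 with $K=L=\eta^{-1/2}\Pi\Delta^{1/2}$ gives

$$
\big\|\Delta^{1/2}(\Pi\otimes\Pi)U^{\otimes n}\Delta^{1/2}\big\|\le\eta.
$$

By (3) with $\theta=1$, the output passes the test with probability at most $(1+\eta|M|)/2$. Monotonicity of the fidelity under this measurement proves the first claim. For (7), take $\eta=D^{-n}$, so that $\delta=0$. ∎

## V. A source for which the bounds are sharp

Let $d\ge2$, $D=2d$ and $A=R=\mathbb C^2\otimes\mathbb C^d$. We call the qubit factor the flag. Define

$$
\rho_d^{AR}=\frac1{d^2}\sum_{i,j=1}^d|\psi_{ij}\rangle\langle\psi_{ij}|,\qquad
|\psi_{ij}\rangle=\frac{|0,i\rangle^A|1,j\rangle^R+|1,j\rangle^A|0,i\rangle^R}{\sqrt2}.
$$

This state has symmetric support and maximally mixed marginals. Hence its optimal rate is $\log D$, and (7) applies to it.

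### A. Visible compression

For $\epsilon\in(1/\sqrt2,1)$, let $x_\epsilon>0$ be the unique solution of

$$
\max\{2\Phi(-x)^2,\ \Phi(-x)/6\}=1-\epsilon^2.
$$

It exists because the left side decreases continuously and strictly from $1/2$ to $0$ on $[0,\infty)$.

**Theorem 7.** *For the source $\rho_d$ and every fixed $\epsilon\in(1/\sqrt2,1)$, as $n\to\infty$,*

$$
\big(x_\epsilon\log d-o(1)\big)\sqrt n\ \le\ n\log D-\log\mathcal M_v(n,\epsilon)\ \le\ (\log D+5)\sqrt{2n\ln\frac1{1-\epsilon^2}}.
$$

The Gaussian tail estimate gives $x_\epsilon\sim\sqrt{2\ln(1/(1-\epsilon^2))}$ as $\epsilon\to1$. The ratio of the two coefficients therefore tends to $(\log D-1)/(\log D+5)$, which tends to one with $D$.

*Proof.* The upper bound follows from (4) and (6). For the lower bound we construct codes.

Define an isometry $J$ by

$$
J|0,i,j\rangle=|0,i\rangle^A|1,j\rangle^R,\qquad J|1,i,j\rangle=|1,j\rangle^A|0,i\rangle^R.
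$$

Let $\pi$ be the maximally mixed state of all $2n$ labels $i$ and $j$. For $B\subseteq\{0,1\}^n$, put

$$
|B\rangle=2^{-n/2}\sum_{s\in B}|s\rangle,\qquad \rho_B=J^{\otimes n}\big(|B\rangle\langle B|\otimes\pi\big)J^{\dagger\otimes n}.
$$

The whole cube gives $\rho_d^{\otimes n}$. The marginal of $\rho_B$ on $R^n$ is $D^{-n}\Pi_B$, where $\Pi_B$ projects onto the flag strings whose bitwise complements lie in $B$.

Suppose that $B$ lies in a Hamming ball of radius $k$ with centre $s^0$. Purify each label by a maximally entangled partner. At position $l$, put the partner of $i$ in $V$ and the partner of $j$ in $W$ if $s^0_l=0$, and do the reverse otherwise.

In the term of this purification indexed by $s$, a position with $s_l=s^0_l$ is a product across $\hat A^nV:R^nW$. Any other position has Schmidt rank $d^2$. Thus $\rho_B$ has purification rank at most $|B|d^{2k}$.

Now take disjoint sets $B_1,\dots,B_N$, each contained in a ball of radius $k$, and let $B_0$ be the rest of the cube. For an arbitrary pure state $\varphi$, define

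$$
\xi=\sum_{m=1}^N\rho_{B_m}+\varphi^{\hat A^n}\otimes D^{-n}\Pi_{B_0}.
$$

Its marginal on $R^n$ is maximally mixed. The last term is a product, and it vanishes if $B_0$ is empty. So $\xi$ has purification rank at most $2^nd^{2k}$, and by Lemma 1 it is the output of a visible code of this size. Dropping the last term cannot increase the fidelity, and hence

$$
\overline F^2\ge\sum_{m=1}^N\big(2^{-n}|B_m|\big)^2. \tag{8}
$$

Fix $0<x<x_\epsilon$ and take $k=\lfloor(n-x\sqrt n)/2\rfloor$. Then

$$
\log|M|\le n\log D-x\sqrt n\log d.
$$

A ball of radius $k$ occupies a fraction $p_n\to\Phi(-x)$ of the cube. We use (8) in two ways.

First, two antipodal balls are disjoint, which gives $\overline F^2\ge2p_n^2$.

Second, take $N=\lceil1/p_n\rceil\le2/p_n$ independent uniform centres. Their balls cover an expected fraction of at least $1-e^{-1}$, so some choice covers at least this much. Assign every covered string to the first ball containing it. The Cauchy–Schwarz inequality gives $\overline F^2\ge(1-e^{-1})^2/N\ge p_n/6$.

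For large $n$, one of the two codes has $\overline F^2>1-\epsilon^2$. Letting $x\uparrow x_\epsilon$ completes the proof. ∎

**Remark 8.** The same source shows that the continuity in (5) cannot be improved to differentiability. For $\alpha\le1$, we have $\log D=E^\infty_{1,p}\le E^\infty_{\alpha,p}\le\log D$. The above purification of one copy has squared Schmidt coefficients $1/2$, once, and $1/(2d^2)$, with multiplicity $d^2$. Hence, for $\alpha>1$,

$$
E^\infty_{\alpha,p}\le\log D-\frac{\log\cosh((\alpha-1)\ln d)}{\alpha-1}.
$$

Together with (5) and (6), this places $(\log D-E^\infty_{\alpha,p})/(\alpha-1)$ between $\frac{\ln2}2(\log D-1)^2-o(1)$ and $\frac{\ln2}2(\log D+5)^2$ as $\alpha\to1^+$.

### B. Blind compression

**Proposition 9.** *For the $4\times4$ source $\rho_2$, every $n$ and every $\epsilon<1$,*

$$
\log\mathcal M_b(n,\epsilon)\ge2n-1-6\log\frac1{1-\epsilon^2}.
$$

*Proof.* The composition of a blind encoder and a decoder has Kraus operators $K$ of rank at most $|M|$. Let $\Pi=4\rho_2$ be the support projector of the source. Measuring $\Pi^{\otimes n}$ gives

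$$
\overline F^2\le\sum_Kq_n(K),\qquad q_n(K)=\operatorname{Tr}\big[\Pi^{\otimes n}K\rho_2^{\otimes n}K^\dagger\big].
$$

The Hermitian form $q_n$ is the $n$-th tensor power of $q_1$.

For an operator $K$ on one copy, let $K_0,K_1$ be its diagonal blocks with respect to the flag. In the basis $\psi_{ij}$, the compression $\Pi K\Pi$ equals $(K_0\otimes1+1\otimes K_1)/2$. Expanding $K=\sum_{a,b=0}^3K_{ab}\,\sigma_a\otimes\sigma_b$ in Pauli matrices, we find

$$
q_1(K)=|K_{00}|^2+\frac12\sum_{b=1}^3\big(|K_{0b}|^2+|K_{3b}|^2\big).
$$

Thus $q_1$ is diagonal in the Pauli basis. Its coefficient at a Pauli operator $P$ of weight $|P|$ is at most $r^{|P|}$, where $r=1/\sqrt2$. It follows that $q_n(K)\le\sum_Pr^{|P|}|K_P|^2$, where $P$ ranges over the Pauli strings on $2n$ qubits.

Write $K=H_1+iH_2$ with $H_1,H_2$ Hermitian, each of rank at most $2|M|$. We use Schatten norms for the normalized trace. Lemma 12 and Hölder's inequality give

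$$
q_n(K)\le\|H_1\|_{1+r}^2+\|H_2\|_{1+r}^2\le\Big(\frac{2|M|}{4^n}\Big)^{\frac{1-r}{1+r}}\|K\|_2^2.
$$

Trace preservation implies $\sum_K\|K\|_2^2=1$. Since $(1+r)/(1-r)=3+2\sqrt2<6$, the claim follows. ∎

## VI. Strong converse exponents and Werner states

We now drop exact exchangeability. For a source with $|A|=|R|=D\ge2$, put

$$
c=\operatorname{Tr}\rho U,\qquad t=\frac{1-\sqrt{1-c^2}}2.
$$

The Werner state with swap expectation $c$ is

$$
\frac{(1+c)P_+}{D(D+1)}+\frac{(1-c)P_-}{D(D-1)},\qquad P_\pm=\frac{1\pm U}2.
$$

For $c=\pm1$ it is partially exchangeable, and $t=1/2$.

**Theorem 10.** *Let $\rho^R$ be maximally mixed, and let $0\le\kappa\le t$.*

*(i) Every visible code with $\frac1n\log|M|\le2\kappa\log D-\frac12$ satisfies $\overline F^2\le2^{-n\,\mathrm{KL}(\kappa\|t)}$.*

*(ii) If $\rho$ is a Werner state, there are visible codes with $\overline F^2\ge2^{-n\,\mathrm{KL}(\kappa\|t)-O(\log n)}$ and*

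$$
\frac1n\log|M|\le2\kappa\log D+1+\frac{2\log D}D+O(1/n).
$$

*Proof.* (i) We may assume $\kappa<t$. We may also assume $\kappa\ge1/(4\log D)$, since otherwise no such code exists.

Apply Theorem 4 with identity channels, $\sigma=1/D$ and $\tau=\operatorname{sgn}(c)\sqrt{t/(1-t)}$. Then $c=2\tau/(1+\tau^2)$. For $|c|<1$,

$$
T^{-1}=1-(1-D^{-2\theta})\,\frac{\tau U-\tau^2}{1-\tau^2},\qquad\text{so}\qquad Z=1-t+tD^{-2\theta}.
$$

For $|c|=1$, the same value of $Z$ follows from $T^{-1}=(1+D^{-2\theta})/2$ on the support of $\rho$. By Lemma 13, $\gamma\le\sqrt2$. Therefore

$$
\frac1n\log\overline F^2\le2\theta\kappa\log D+\log\big(1-t+tD^{-2\theta}\big).
$$

Choose $\theta>0$ with

$$
D^{-2\theta}=\frac{\kappa(1-t)}{t(1-\kappa)}.
$$

This ratio is at least $\kappa/(1-\kappa)\ge1/(4\log D-1)\ge D^{-2}$, so $\theta\le1$. With this choice, the bound equals $-\mathrm{KL}(\kappa\|t)$.

(ii) The operators $E_0=1/D$ and $E_1=(U-1/D)/\sqrt{D^2-1}$ are orthonormal for the Hilbert–Schmidt inner product. Their operator Schmidt ranks are $1$ and $D^2-1$. We can write $\sqrt\rho=\sqrt{1-t'}\,E_0\pm\sqrt{t'}\,E_1$, where

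$$
\sqrt{1-t'}=\frac{\sqrt{(1+c)(1+1/D)}+\sqrt{(1-c)(1-1/D)}}2\ge\sqrt{(1-t)(1-1/D)}. \tag{9}
$$

Expand $\sqrt\rho^{\,\otimes n}$, and let $L$ be the sum of the terms with at most $k$ factors $E_1$. Put

$$
p=\operatorname{Tr}L^2=\Pr[\mathrm{Bin}(n,t')\le k],\qquad \xi=L^2/p.
$$

The vectorization of $L/\sqrt p$ purifies $\xi$ and has Schmidt rank at most $2^nD^{2k}$. The state $\xi$ commutes with $\bigotimes_l(g_l\otimes g_l)$ for all unitaries $g_l$, so its marginal on $R^n$ is maximally mixed. By Lemma 1, it is the output of a visible code with $|M|\le2^nD^{2k}$. Uhlmann's theorem gives

$$
\overline F^2\ge\frac{\big(\operatorname{Tr}\sqrt\rho^{\,\otimes n}L\big)^2}p=p.
$$

Take $k=\lfloor\kappa n\rfloor+\lceil n/D\rceil$, which gives the stated rate. By (9), $\mathrm{Bin}(n,t')$ is stochastically dominated by the sum of independent variables $\mathrm{Bin}(n,t)$ and $\mathrm{Bin}(n,1/D)$. The second has median at most $\lceil n/D\rceil$. Hence

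$$
p\ge\tfrac12\Pr[\mathrm{Bin}(n,t)\le\kappa n]\ge2^{-n\,\mathrm{KL}(\kappa\|t)-O(\log n)}.\qquad∎
$$

## VII. Discussion

For partially-exchangeable sources, the restriction to errors below $1/(3\sqrt2)$ can be removed entirely, with a correction of the same order $\sqrt n$. The error $1/\sqrt2$ nevertheless marks a real transition. For the single source $\rho_2$, visible codes save $O(1)$ qubits below it and $\Theta(\sqrt n)$ qubits above it, whereas blind codes save $O(1)$ qubits at every fixed error below one. Thus the encoder's side information is useless at first order but useful at second order.

The proofs of Theorems 5 and 6 use only the state $\omega$. They therefore hold, with $\rho^A$ replaced by $\omega^X$, whenever local channels map the source to a state with symmetric or antisymmetric support. This includes the variant in [9] in which the roles of $A$ and $R$ are exchanged.

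Several questions remain. We do not determine the exact second-order coefficient of $\rho_d$ for fixed $d$, or its behaviour at $\epsilon=1/\sqrt2$. Our Rényi bound is designed for $\alpha$ near one, and at $\alpha=2$ the result of [13] is stronger for symmetric Werner states. Finally, we do not settle the continuity of $E^\infty_{\alpha,p}$ at $\alpha=1$ for arbitrary states.

## Appendix: Miscellaneous lemmas

The first lemma is a form of the operator weak monotonicity of [17]. We include a direct proof.

**Lemma 11.** *Let $K,L:H\to X\otimes G$ satisfy $\operatorname{Tr}_GKK^\dagger\le1$ and $\operatorname{Tr}_GLL^\dagger\le1$, and let $U$ swap $X$ with a copy $Y$. Then*

$$
\|(K^\dagger\otimes1_Y)\,U\,(L\otimes1_Y)\|\le1.
$$

*Proof.* Write $K_{xgh}=\langle x,g|K|h\rangle$, and likewise for $L$. For unit vectors $\phi,\chi\in H\otimes Y$,

$$
\langle\phi|K^\dagger UL|\chi\rangle=\sum_{g,h,h'}\Big(\sum_x\overline{K_{xgh}}\,\chi_{h'x}\Big)\Big(\sum_yL_{ygh'}\,\overline{\phi_{hy}}\Big).
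$$

The hypothesis on $K$ says that $\sum_{g,h}|\sum_x\overline{K_{xgh}}\,w_x|^2\le\|w\|^2$ for every vector $w$. So the first bracket has Euclidean norm at most one as a function of $(g,h,h')$. The same holds for the second bracket, and the Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 12** (Hypercontractivity [19])**.** *Let $H=\sum_PH_PP$ be the Pauli expansion of a Hermitian operator on finitely many qubits, and let $0\le r\le1$. Then*

$$
\sum_Pr^{|P|}H_P^2\le\|H\|_{1+r}^2,
$$

*where the Schatten norm is taken with the normalized trace.*

**Lemma 13.** *If $\mu=\lambda\le1/2$, then the constant in (1) satisfies $\gamma\le\sqrt2$.*

*Proof.* In this case $\gamma\le u+(1-u^2)(4+u)/(4-u^2)$ with $0\le u\le1$. It suffices to show that

$$
5u-(4-\sqrt2)u^2-2u^3\le4\sqrt2-4.
$$

We have $2u-2u^3\le4/(3\sqrt3)<0.77$ and $3u-(4-\sqrt2)u^2\le9/(16-4\sqrt2)<0.88$. Their sum is below $1.65<4\sqrt2-4$. ∎
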